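\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2cm]{geometry}

\newcommand\R{\mathbb R}
\newcommand\C{\mathbb C}
\newcommand\J{\mathcal J}
\newcommand\bq{\bar q}
\newcommand\bu{\bar u}
\newcommand\bphi{\bar\varphi}
\newcommand\Vphi{V_\varphi}
\newcommand\Yphi{Y_\varphi}
\newcommand\gk{g_\kappa}
\newcommand\dt{\,\mathrm dt}
\newcommand\IO{I\times\Omega}
\newcommand\Ombar{\overline\Omega}
\newcommand\bs{\boldsymbol}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{Problem}[theorem]{Problem}
\newtheorem{Remark}[theorem]{Remark}

\begin{document}

\title{KKT conditions without constraint qualification for the optimal control
of a space-time phase-field fracture model}
\author{Claude}
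\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We derive KKT conditions for the optimal control problem of Khimin, Lankeit, Steinbach and Wick, which is constrained by the stationarity and sign conditions of a space-time phase-field fracture model. Their multiplier rule assumes the Zowe--Kurcyusz condition. We show that this condition fails at every feasible point, and we prove a multiplier rule in normal form that needs no constraint qualification. It holds at every global minimizer and at every local minimizer with nonnegative phase-field, provided that the phase-field space matches the elliptic regularity of the domain. This is true for the original space $H^2$ on smooth domains with separated boundary conditions, and for a larger space on every admissible Lipschitz domain. The adjoint phase-field is bounded, nonnegative and nondecreasing in time. Two examples show that one multiplier must be allowed to be a measure and that the assumption on the space cannot be omitted.

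\noindent\textbf{AMS:} 49K20, 49K27, 74R10, 90C48
\end{abstract}

\section{Introduction}

Phase-field models describe a crack by a scalar field $\varphi$ that may only decrease in time \cite{FM,BFM}. In optimal control this irreversibility is usually regularized. For time-discrete models with a penalty term, first order conditions and the regularization limit are studied in \cite{NWW1,NWW2}, and second order conditions and the SQP method in \cite{HN1,HN2}. A penalized space-time formulation is given in \cite{KSW}, and a viscous damage model with regularized irreversibility is treated in \cite{FH}.

The work closest to ours is that of Khimin, Lankeit, Steinbach and Wick \cite{KLSW}, who use neither penalty nor viscosity nor time discretization. They minimize the time-integrated fracture energy subject to $\dot\varphi\le0$. The resulting KKT system, without its complementarity condition, becomes the constraint of an upper level nonlinear program (NLP) for a boundary force. Their final results are a sufficient condition for regularity in the sense of Zowe and Kurcyusz \cite{ZK} and a KKT system for regular minimizers \cite[Propositions 5.2 and 5.3]{KLSW}. We refer throughout to the version of October 2023.

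Our objective is to remove the regularity hypothesis from this multiplier rule. The contributions are the following.
\begin{enumerate}
\item The sufficient condition of \cite{KLSW} is never satisfied, and the upper level NLP has no regular point (Proposition~\ref{prop:noreg}). Hence the known rule applies to no minimizer.
\item Nevertheless, a KKT system in normal form holds at every global minimizer and at every local minimizer with $\varphi\ge0$ (Theorem~\ref{thm:main}). For a nonnegative initial phase-field, the second class contains all local minimizers that are physically valid in the sense of \cite{KLSW}. We assume no smallness of the load, no Slater point and no invertibility of the coupled linearized system. The only assumption concerns the linear elliptic regularity of the domain in relation to the phase-field space.
\item The multiplier of the sign constraint on the lower level multiplier is a measure in time. It cannot in general be taken in the $L^2$ space used in \cite{KLSW} (Proposition~\ref{prop:atom}). Moreover, with the space $H^2$ on an arbitrary Lipschitz domain the theorem is false (Proposition~\ref{prop:rough}).
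\end{enumerate}

The passage from an exact penalty estimate to multipliers is the calmness principle of Clarke \cite{Clarke}; see also \cite{Burke}. Needle variations and changes of the time variable are classical \cite{IT}. Measure-valued multipliers are familiar from state constraints \cite{Casas}, and adjoints of bounded variation from rate-independent problems \cite{BC}. Normal multipliers despite a singular linearization were recently obtained for semilinear elliptic equations by unique continuation \cite{Vexler}. The new ingredient here is a restoration of feasibility whose cost is controlled by the $L^1$ norm of the constraint violation.

Section~\ref{sec:spaces} collects notation and elliptic theory. Section~\ref{sec:NLP} states and reduces the NLP and shows that it has no regular points. The optimality conditions are proved in Section~\ref{sec:KKT}, the examples follow in Section~\ref{sec:sharp}, and Section~\ref{sec:concl} concludes.

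\section{Function spaces and elliptic theory}\label{sec:spaces}

This section fixes the setting and recalls the linear results that we use.

\subsection{Notation}

Let $\Omega\subset\R^2$ be a bounded Lipschitz domain with outer normal $\nu$. Its boundary consists of a closed clamped part $\Gamma_D$, a loaded part $\Gamma_N$, both of positive length, and a free part. We assume that $\Ombar\setminus\Gamma_D$ is regular in the sense of Gr\"oger \cite{Groeger}. Let $W^{1,r}_D$ be the space of fields in $W^{1,r}(\Omega;\R^2)$ that vanish on $\Gamma_D$, and put $V_u=W^{1,2}_D$ and $Q=L^2(\Gamma_N;\R^2)$. The phase-field space $\Vphi$ is a separable reflexive Banach space with
\[
H^2(\Omega)\hookrightarrow \Vphi\hookrightarrow H^1(\Omega)\cap C(\Ombar).
\]
The choice in \cite{KLSW} is $\Vphi=H^2(\Omega)$. With $I=[0,T]$ we set
\[
W=L^2(I,Q),\quad Y=Y_u\times\Yphi=L^2(I,V_u)\times H^1(I,\Vphi),\quad
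Z^*=\Vphi^*\times L^2(I,\Vphi^*),
\]
and $\mathcal Y=W\times Y\times Z^*$. We write $\|\cdot\|_m$ for the norm of $L^m(\Omega)$, $(\cdot,\cdot)$ for the integral of a product over $\Omega$, $\langle\cdot,\cdot\rangle$ for dual pairings, and $x^\pm=\max\{\pm x,0\}$. A functional is nonnegative if it is nonnegative on nonnegative functions. By density, this has the same meaning in $H^1(\Omega)^*$ and in $\Vphi^*$.

Fix $G_c,\varepsilon>0$, $\kappa\in(0,1)$ and Lam\'e parameters $\mu>0$, $\lambda>-\frac23\mu$. Let $e(u)$ be the symmetric gradient. For symmetric matrices $\xi,\zeta$ put
\[
\C\xi=2\mu\xi+\lambda(\operatorname{tr}\xi)I_2,\qquad
[\xi,\zeta]=(1-\kappa)\C\xi:\zeta,\qquad [\xi]^2=[\xi,\xi].
\]
Further let $\gk(\varphi)=(1-\kappa)\varphi^2+\kappa$, $c_0=G_c/\varepsilon$, and
\[
\langle Av,z\rangle=G_c\varepsilon(\nabla v,\nabla z)+c_0(v,z),\qquad
\langle L_gu,w\rangle=(g\,\C e(u),e(w)).
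\]
The operator $A\colon H^1(\Omega)\to H^1(\Omega)^*$ is an isomorphism, $A1=c_0$, and $A^{-1}$ preserves nonnegativity.

\subsection{Elliptic regularity}

By \cite{Groeger} and \cite[Theorem 1.1]{HMW} there is $r_0\in(2,4]$ such that
\begin{equation}\label{eq:iso}
A\colon W^{1,r}(\Omega)\to W^{1,r'}(\Omega)^*\quad\text{and}\quad
L_1\colon W_D^{1,r}\to (W_D^{1,r'})^*
\quad\text{are isomorphisms for }2\le r\le r_0.
\end{equation}
Sobolev embeddings and the symmetry of $A$ give $A^{-1}L^m(\Omega)\subset C(\Ombar)$ and
\begin{equation}\label{eq:Ainv}
\|A^{-1}y\|_\infty\le C_m\|y\|_m,\qquad \|A^{-1}y\|_m\le C_m\|y\|_1\qquad\text{for }1<m<\infty .
\end{equation}

\begin{assumption}\label{ass}
There is $r\in(2,4]$ such that, with $s=r/2$:
\begin{enumerate}
\item[(A1)] $L_1\colon W_D^{1,r}\to(W_D^{1,r'})^*$ is an isomorphism;
\item[(A2)] $\mathcal D:=A^{-1}L^s(\Omega)$ is contained in $\Vphi$;
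\item[(A3)] for every $v\in\Vphi$ there is $\hat v\in\Vphi$ with $A\hat v\ge0$ and $A\hat v\ge Av$.
\end{enumerate}
\end{assumption}

By the closed graph theorem, (A2) makes $A^{-1}\colon L^s(\Omega)\to\Vphi$ bounded. The assumption involves neither the cost functional nor a minimizer.

\begin{lemma}\label{lem:cases}
Assumption~\ref{ass} holds in each of the following cases.
\begin{enumerate}
\item[(i)] $\Vphi=H^2(\Omega)$, $r=4$, $\partial\Omega$ is smooth, and $\Gamma_D$ is a union of components of $\partial\Omega$.
\item[(ii)] $\Omega$ and $\Gamma_D$ are arbitrary as above, $2<r\le r_0$, and $\Vphi=A^{-1}\bigl(L^s(\Omega)\times L^2(\partial\Omega)\bigr)$ with the induced norm. Here a pair $(f,h)$ acts by $z\mapsto\int_\Omega fz+\int_{\partial\Omega}hz$.
\end{enumerate}
\end{lemma}

\begin{proof}
In case (i), (A1) is the classical $L^p$ theory for the Lam\'e system (\cite{ADN}, with duality and interpolation), and $A$ maps $H^2(\Omega)$ onto $L^2(\Omega)\times H^{1/2}(\partial\Omega)$ \cite{Grisvard}. In case (ii), \eqref{eq:iso} gives (A1) and $H^2(\Omega)\hookrightarrow\Vphi\hookrightarrow W^{1,r}(\Omega)$. In both cases (A2) follows, and if $Av=(f,h)$ we take $\hat v=A^{-1}(|f|,|h|)$.
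\end{proof}

For $\varphi\in C(\Ombar)$ and $q\in Q$ let $u=S(\varphi)q\in V_u$ solve $\langle L_{\gk(\varphi)}u,v\rangle=(q,v)_{\Gamma_N}$ for all $v\in V_u$. We define the elastic driving force and the total force by
\[
B(q,\varphi)=\varphi\,[e(S(\varphi)q)]^2,\qquad F(q,\varphi)=A\varphi-c_0+B(q,\varphi).
\]

\begin{lemma}\label{lem:S}
Let (A1) hold for some $r\in(2,4]$, for instance $r=r_0$. Then $L_{\gk(\varphi)}\colon W_D^{1,r}\to(W_D^{1,r'})^*$ is an isomorphism for every $\varphi\in C(\Ombar)$. The maps $S\colon C(\Ombar)\to L(Q,W_D^{1,r})$ and $B\colon Q\times C(\Ombar)\to L^{r/2}(\Omega)$ are smooth.
\end{lemma}

\begin{proof}
Put $g=\gk(\varphi)$ and choose a positive $\tilde g\in C^\infty(\Ombar)$ with $g/\tilde g$ so close to $1$ that $L_{g/\tilde g}$ is an isomorphism. In
\[
\langle L_gu,v/\tilde g\rangle=\langle L_{g/\tilde g}u,v\rangle+\bigl(g\,\C e(u),v\otimes\nabla(1/\tilde g)\bigr)
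\]
the last term defines a compact operator. Hence $L_g$ is Fredholm of index zero. It is injective by Korn's inequality. The rest follows because operator inversion is smooth and $Q\hookrightarrow(W_D^{1,r'})^*$ for $r\le4$.
\end{proof}

In particular, $S$, $S'$ and $S''$ are bounded on a uniform neighbourhood of any compact subset of $C(\Ombar)$, such as the trajectory of a function in $\Yphi$.

\section{The upper level NLP and its constraints}\label{sec:NLP}

We now state the control problem and eliminate the displacement and the lower level multipliers. Assumption~\ref{ass} is not needed in this section.

\subsection{Problem statement}

For $\bs u=(u,\varphi)$, $\bs l=(l_1,l_2)$ and $\bs\Phi=(\Phi_u,\Phi_\varphi)\in Y$ define $a\colon\mathcal Y\to Y^*$ by
\begin{align*}
a(q,\bs u,\bs l)(\bs\Phi)={}&\int_I\Bigl(\langle L_{\gk(\varphi)}u,\Phi_u\rangle-(q,\Phi_u)_{\Gamma_N}
+\langle A\varphi-c_0,\Phi_\varphi\rangle+(\varphi[e(u)]^2,\Phi_\varphi)\Bigr)\dt\\
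&-\langle l_1,\Phi_\varphi(0)\rangle+\int_I\langle l_2,\dot\Phi_\varphi\rangle\dt .
\end{align*}

\begin{Problem}\label{prob}
Let $\varphi_0\in H^2(\Omega)$ and $\alpha>0$, and let $\varphi_d\colon I\to L^2(\Omega)$ and $q_r\colon I\to Q$ be Lipschitz. Minimize
\[
\J(q,\varphi)=\frac12\int_I\bigl(\|\varphi-\varphi_d\|_2^2+\alpha\|q-q_r\|_Q^2\bigr)\dt
\]
over $(q,\bs u,\bs l)\in\mathcal Y$ subject to $\varphi(0)=\varphi_0$, $a(q,\bs u,\bs l)=0$, $-\dot\varphi\ge0$ and $l_2\ge0$.
\end{Problem}

For $\Vphi=H^2(\Omega)$ and time-independent $\varphi_d\in H^2(\Omega)$, $q_r\in Q$, this is \cite[Problem 5.1]{KLSW}. Following that paper, we call a feasible point \emph{physically valid} if it also satisfies the lower level complementarity condition $\int_I\langle l_2,\dot\varphi\rangle\dt=0$.

\subsection{Reduced constraints and cones}

For $f_1,f_2\in L^1(I,H^1(\Omega)^*)$ we write
\[
f_1\preceq f_2\quad\text{if}\quad\int_t^Tf_1\le\int_t^Tf_2\quad\text{for all }t\in I.
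\]
Let $\mathcal A=\{\varphi\in\Yphi:\varphi(0)=\varphi_0,\ \dot\varphi\le0\}$.

\begin{lemma}\label{lem:red}
The equation $a(q,\bs u,\bs l)=0$ is equivalent to
\[
u=S(\varphi)q,\qquad l_2(t)=-\int_t^TF(q,\varphi),\qquad l_1=-l_2(0).
\]
The local minimizers of Problem~\ref{prob} in $\mathcal Y$ correspond to those in $W\times\Yphi$ of
\begin{equation}\label{eq:red}
\min\ \J(q,\varphi)\quad\text{subject to}\quad\varphi\in\mathcal A,\quad F(q,\varphi)\preceq0 .
\end{equation}
\end{lemma}

\begin{proof}
Testing with $(\Phi_u,0)$ gives $u=S(\varphi)q$. By Fubini's theorem the remaining equation reads
\[
\Bigl\langle\int_0^TF-l_1,\Phi_\varphi(0)\Bigr\rangle+\int_I\Bigl\langle l_2(t)+\int_t^TF,\dot\Phi_\varphi(t)\Bigr\rangle\dt=0,
\]
where $\Phi_\varphi(0)$ and $\dot\Phi_\varphi$ are arbitrary. By Lemma~\ref{lem:S}, $(u,\bs l)$ depends continuously on $(q,\varphi)$.
\end{proof}

We need two elementary facts about the order $\preceq$. First, if $f\ge0$ vanishes near $T$, then
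\begin{equation}\label{eq:hardy}
(\mathcal Hf)(t):=\int_0^t\frac{f(t')}{T-t'}\dt'\quad\text{is nondecreasing and}\quad f\preceq\mathcal Hf .
\end{equation}
Indeed, $\int_t^T\mathcal Hf=\int_0^Tf(t')\frac{T-\max\{t,t'\}}{T-t'}\dt'\ge\int_t^Tf$.

Second, let $\mathcal C$ be the cone of all $p\in L^\infty(\IO)$ with $0\le p(t_1)\le p(t_2)$ for all $t_1<t_2$ outside a null set. Averaging $p\in\mathcal C$ in time over $N$ equal subintervals gives
\begin{equation}\label{eq:steps}
p^N=\sum_{i=0}^{N-1}1_{(t_i,T)}\,p_i,\qquad t_i=iT/N,\qquad p_i\ge0 .
\end{equation}
We have $0\le p^N\le\|p\|_{L^\infty}$ and $p^N\to p$ in $L^2(\IO)$. If $p\in L^2(I,H^1(\Omega))$, the convergence also holds in that space.

\begin{lemma}\label{lem:pair}
Let $(q,\varphi)$ be feasible and $F=F(q,\varphi)$.
\begin{enumerate}
\item[(i)] $\int_I\langle F,p\rangle\dt\le0$ for all $p\in\mathcal C\cap L^2(I,H^1(\Omega))$.
\item[(ii)] If $\varphi_0\ge0$ and the point is physically valid, then $\varphi\ge0$.
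\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\int_I\langle F,p^N\rangle\dt=-\sum_i\langle l_2(t_i),p_i\rangle\le0$. Let $N\to\infty$, using dominated convergence for the term $B\in L^1(\IO)$.

(ii) Integration by parts gives $\int_I\langle F,\varphi_0-\varphi\rangle\dt=\int_I\langle l_2,\dot\varphi\rangle\dt=0$. Applying (i) to $\varphi_0-\varphi^+$ yields $\int_I\langle F,\varphi^-\rangle\dt\ge0$. Since $\langle F,\varphi^-\rangle\le-\langle A\varphi^-,\varphi^-\rangle$, we get $\varphi^-=0$.
\end{proof}

\subsection{Absence of regular points}

Let $\mathcal G=(\varphi(0)-\varphi_0,\,a,\,-\dot\varphi,\,l_2)$, with values in $\mathcal Z=\Vphi\times Y^*\times L^2(I,\Vphi)\times L^2(I,\Vphi^*)$, and let $\mathcal K=\{(0,0,k_3,k_4)\in\mathcal Z:k_3,k_4\ge0\}$. A feasible point $\bar y=(\bq,\bar{\bs u},\bar{\bs l})$ is \emph{regular} if
\[
\mathcal G'(\bar y)\mathcal Y-\operatorname{cone}(\mathcal K-\mathcal G(\bar y))=\mathcal Z .
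\]
The hypothesis of \cite[Proposition 5.2]{KLSW} is that, with orthogonality in $L^2(\IO)$,
\begin{equation}\label{eq:north}
\C\bigl(\gk(\bphi)e(w_u)+2(1-\kappa)\bphi\,w_\varphi\,e(\bu)\bigr)\not\perp\{e(v):v\in Y_u\}
\quad\text{for all }(w_u,w_\varphi)\in Y\setminus\{0\}.
\end{equation}

\begin{proposition}\label{prop:noreg}
No $(\bu,\bphi)\in Y$ satisfies \eqref{eq:north}, and no feasible point of Problem~\ref{prob} is regular.
\end{proposition}

\begin{proof}
For any $w_\varphi\ne0$, the Lax--Milgram theorem in $Y_u$ provides $w_u$ for which orthogonality holds. This proves the first claim.

Suppose that $(0,0,0,z_4)=\mathcal G'(\bar y)\delta y-k+\beta\mathcal G(\bar y)$ with $k\in\mathcal K$ and $\beta\in\R$. Then $a'(\bar y)\delta y=0$. Test this with $(0,\chi)$, where $\chi\in H^1(I)$ is constant in space and $\chi(0)=0$. We obtain
\[
\int_I\bigl(m\chi+\langle\delta l_2,1\rangle\dot\chi\bigr)\dt=0,\qquad
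m=\int_\Omega\bigl(c_0\delta\varphi+\delta\varphi[e(\bu)]^2+2\bphi[e(\bu),e(\delta u)]\bigr)\in L^1(I).
\]
Thus $\langle\delta l_2(t),1\rangle=-\int_t^Tm$ is bounded. So is $\langle\bar l_2,1\rangle$, by Lemma~\ref{lem:red}. Since $z_4\le\delta l_2+\beta\bar l_2$, the function $\langle z_4,1\rangle$ is bounded above. Hence $z_4(t,x)=t^{-1/4}$ is not attained.
\end{proof}

\section{Optimality conditions}\label{sec:KKT}

Throughout this section Assumption~\ref{ass} holds, and $(\bq,\bar{\bs u},\bar{\bs l})$ is a feasible point with one of the following properties.
\begin{enumerate}
\item[(M1)] It is a global minimizer. More generally, it suffices that $(\bq,\bphi)$ is a local minimizer of \eqref{eq:red} in the norm of $W\times L^2(I,\Vphi)$.
\item[(M2)] It is a local minimizer in the norm of $\mathcal Y$, and $\bphi\ge0$.
\end{enumerate}
We write $\bar B$, $\bar F$, $B'$, $\J'$ for values and derivatives at $(\bq,\bphi)$. We first prove an exact penalty estimate for the linearized problem and then derive the multipliers from it.

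\subsection{Restoration of feasibility}

Let $\mathcal T$ be the convex set of all $(k,\psi,R)\in L^\infty(I,Q)\times\Yphi\times L^1(I,L^s(\Omega))$ such that
\begin{itemize}
\item $\bphi+\psi$ belongs to $\mathcal A$ and is constant in time near $T$,
\item $\|R(t)\|_s/(1+\|\bq(t)\|_Q^2)$ is essentially bounded,
\item $\bar F+A\psi+B'(k,\psi)\preceq R$.
\end{itemize}

\begin{proposition}\label{prop:calm}
There is $C_*>0$ such that
\[
\J'(k,\psi)+C_*\|R\|_{L^1(\IO)}\ge0\qquad\text{for all }(k,\psi,R)\in\mathcal T .
\]
\end{proposition}

\begin{proof}
Fix a triple and a small $\eta>0$. All estimates are meant for sufficiently small $\theta>0$. Constants $C$ are independent of the triple, of $\eta$ and of $\theta$. The threshold for $\theta$ and the constants in $O(\cdot)$ and $o(\cdot)$ may depend on the triple and on $\eta$.

Put $(q_\theta,\varphi_\theta)=(\bq+\theta k,\bphi+\theta\psi)$, with forces $B_\theta$ and $F_\theta$. Then $\varphi_\theta\in\mathcal A$. Since $B$ is quadratic in $q$, Lemma~\ref{lem:S} gives
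\[
F_\theta=(1-\theta)\bar F+\theta\bigl(\bar F+A\psi+B'(k,\psi)\bigr)+E_\theta,\qquad
\|E_\theta(t)\|_s\le O(\theta^2)(1+\|\bq(t)\|_Q^2).
\]
Therefore
\begin{equation}\label{eq:viol}
F_\theta\preceq R_\theta:=\theta|R|+|E_\theta| .
\end{equation}
We shall construct feasible pairs $(q,\varphi)$ that converge to $(\bq,\bphi)$ in the relevant norm as $\theta\to0$ and satisfy
\begin{equation}\label{eq:goal}
\J(q,\varphi)\le\J(q_\theta,\varphi_\theta)+C\theta\bigl(\|R\|_{L^1(\IO)}+\eta+\eta\|R\|_{L^1(I,L^s)}\bigr)+o(\theta).
\end{equation}
The claim then follows from minimality: divide by $\theta$, let $\theta\to0$, and then let $\eta\to0$.

Both constructions use an unloaded terminal layer $[T-\tau,T]$ and the ramp $\chi(t)=2(t-T+\tau)^+/\tau$. It satisfies
\begin{equation}\label{eq:ramp}
\int_{T-\tau}^T\chi=\tau,\qquad\int_t^T(1-\chi)\le0\quad\text{for }t\ge T-\tau .
\end{equation}

\medskip\noindent\emph{Case (M1).} Set
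\[
\tau=\theta\bigl(\|R\|_{L^1(\IO)}+\eta\bigr),\qquad m=\int_IR_\theta\dt,\qquad
v=\widehat{\bphi(T)}+\theta\,\widehat{\psi(T)}+\tau^{-1}A^{-1}m .
\]
Then $Av\ge0$, $v\ge0$ and $Av\ge A\varphi_\theta(T)+m/\tau$. We have $\|m\|_1\le\tau$ and $\|m\|_s=O(\theta)$. Hence $\|v\|_2\le C$ by \eqref{eq:Ainv}, and $\|v\|_{\Vphi}=O(1)$ by (A2). With $\ell=1-\tau/T$ define
\[
(q,\varphi)(t)=\begin{cases}(q_\theta,\varphi_\theta)(t/\ell),&t\le T-\tau,\\
(0,\ \varphi_\theta(T)-\chi(t)v),&t>T-\tau.\end{cases}
\]
Then $\varphi\in\mathcal A$, and $(q,\varphi)\to(\bq,\bphi)$ in $W\times L^2(I,\Vphi)$ by continuity of dilations.

On the terminal layer, $F(q,\varphi)\le(1-\chi)Av-m/\tau$. So \eqref{eq:ramp} gives $\int_t^TF(q,\varphi)\le-(T-t)m/\tau\le0$ there. For $t\le T-\tau$ we obtain from \eqref{eq:viol}
\[
\int_t^TF(q,\varphi)\le\ell\int_{t/\ell}^TF_\theta-m\le\ell m-m\le0 .
\]
Thus $(q,\varphi)$ is feasible. The terminal layer contributes at most $C\tau$ to the cost. The remaining part equals
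\[
\frac\ell2\int_I\bigl(\|\varphi_\theta(t)-\varphi_d(\ell t)\|_2^2+\alpha\|q_\theta(t)-q_r(\ell t)\|_Q^2\bigr)\dt
\le\J(q_\theta,\varphi_\theta)+C\tau,
\]
because the data are Lipschitz. This proves \eqref{eq:goal}.

\medskip\noindent\emph{Case (M2).} The preceding perturbation is not small in $\Yphi$. We now lower the phase-field gradually and reduce the load at the same time.

\emph{Step 1: the control is bounded.} Since $\bar B\ge0$, the pair $((1-\theta1_J)\bq,\bphi)$ is feasible for every measurable $J\subset I$. Hence $\int_J(\bq-q_r,\bq)_{\Gamma_N}\dt\le0$, which gives $\|\bq(t)\|_Q\le\|q_r(t)\|_Q$ a.e. Consequently $\|q_\theta(t)\|_Q\le C$ and $\|R_\theta(t)\|_s=O(\theta)$, uniformly in $t$.

\emph{Step 2: the effect of a correction on the driving force.} Let $K\ge1$ be a constant to be chosen. For $y\in L^s(\Omega)$ put $\rho(y)=(1+K\|y\|_1)^{-1/2}$ and
\[
G(t,y)=\Bigl(B\bigl(\rho(y)q_\theta(t),\,\varphi_\theta(t)-A^{-1}y\bigr)-B_\theta(t)\Bigr)^+ .
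\]
By Lemma~\ref{lem:S} there is a fixed ball $\|y\|_s\le\delta$ on which $G$, with values in $L^s(\Omega)$, is measurable in $t$ and uniformly Lipschitz in $y$, and
\begin{equation}\label{eq:Gs}
\|G(t,y)\|_s\le C\bigl(\|A^{-1}y\|_\infty+K\|y\|_1\bigr).
\end{equation}
Let $y\ge0$, $y\ne0$, lie in this ball. Write $\sigma=K\|y\|_1$,
\[
\xi=e(S(\varphi_\theta)q_\theta),\qquad d=e(S(\varphi_\theta-A^{-1}y)q_\theta)-\xi .
\]
Subtract the two elasticity equations and test with the difference of their solutions. With \eqref{eq:Ainv} this gives
\[
\|d\|_2\le C\|A^{-1}y\|_{2r/(r-2)}\|\xi\|_r\le C\|y\|_1 .
\]
The function $D=(1+\sigma)^{-1}[\xi+d]^2-[\xi]^2$ thus satisfies $\|D\|_1\le CK\|y\|_1$. By Young's inequality, $D\le[d]^2/\sigma$ pointwise. Since $A^{-1}y\ge0$ and $\bphi\ge0$,
\[
G\le(\varphi_\theta D)^+\le\bphi\,[d]^2/\sigma+\theta|\psi||D|,\qquad\text{so}\qquad
\|G\|_1\le\bigl(C/K+O(\theta)K\bigr)\|y\|_1 .
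\]
Here $C$ is independent of $K$. We now fix $K$, independently of the triple, so that $\|G\|_1\le\frac1{16}\|y\|_1$ for small $\theta$.

Next use \eqref{eq:Ainv} with an exponent between $1$ and $s$. Interpolation and \eqref{eq:Gs} give $\|G\|_s\le\frac18\|y\|_s+C_1\|y\|_1$ with a fixed constant $C_1$. For $\eta\le1/(16C_1)$, the norm $\|y\|_*=\|y\|_1+\eta\|y\|_s$ therefore satisfies
\begin{equation}\label{eq:eighth}
\|G(t,y)\|_*\le\tfrac18\|y\|_*\qquad\text{for }y\ge0,\ \|y\|_s\le\delta .
\end{equation}

\emph{Step 3: the correction.} Let $\tau=\theta^{3/2}$ and consider in $L^s(\Omega)$ the initial value problem
\[
(T-t)\,\dot y=R_\theta(t)+G(t,y),\qquad y(0)=0,\qquad 0\le t\le T-\tau .
\]
By the Picard--Lindel\"of theorem a solution exists as long as $\|y\|_s<\delta$. It satisfies $\dot y\ge0$ and $y\ge0$. Gronwall's inequality and \eqref{eq:eighth} yield
\begin{equation}\label{eq:gron}
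\|y(t)\|_*\le(T-t)^{-1/8}\int_0^t(T-t')^{-7/8}\|R_\theta(t')\|_*\dt'\le O(\theta)(T-t)^{-1/8}.
\end{equation}
The right-hand side is $O(\theta^{13/16})$, so the solution exists on all of $[0,T-\tau]$. The equation gives $\|\dot y(t)\|_s\le O(\theta)(T-t)^{-9/8}$. Integrating this bound and \eqref{eq:gron}, we find
\begin{equation}\label{eq:ybounds}
\|\dot y\|_{L^2(0,T-\tau;L^s)}=O(\theta\tau^{-5/8})=O(\theta^{1/16}),\qquad
\int_0^{T-\tau}\|y\|_*\dt\le\frac87\int_I\|R_\theta\|_*\dt .
\end{equation}
Extend $y$ as a constant to $[T-\tau,T]$, and abbreviate $G=G(t,y(t))$. By \eqref{eq:hardy},
\begin{equation}\label{eq:ydom}
1_{[0,T-\tau]}(R_\theta+G)\preceq y .
\end{equation}

\emph{Step 4: the competitor.} On the terminal layer $\bphi+\psi$ equals a fixed $z\in\Vphi$. Set
\[
m=\int_{T-\tau}^T(R_\theta+B_\theta^-)\dt,\qquad v=\theta\hat z+\tau^{-1}A^{-1}m,
\]
\[
q=1_{[0,T-\tau]}\,\rho(y)q_\theta,\qquad\varphi=\varphi_\theta-A^{-1}y-\chi v .
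\]
Then $v\ge0$ and $\varphi\in\mathcal A$. As $\varphi_\theta^-\le\theta|\psi|$, we have $\|m\|_s=O(\theta\tau)$ and $\|v\|_{\Vphi}=O(\theta)$. Hence $\|\chi v\|_{\Yphi}=O(\theta\tau^{-1/2})=O(\theta^{1/4})$. Together with \eqref{eq:ybounds}, this shows $(q,\varphi)\to(\bq,\bphi)$ in $W\times\Yphi$.

On the terminal layer we use $\bar B\ge0$ and $\theta Az\le Av$ to get
\[
F(q,\varphi)=(1-\theta)(A\bphi-c_0)+\theta(Az-c_0)-y-\chi Av\le(1-\theta)\bar F+(1-\chi)Av .
\]
By \eqref{eq:ramp}, $\int_t^TF(q,\varphi)\le0$ for $t\ge T-\tau$. For $t\le T-\tau$, \eqref{eq:viol} and \eqref{eq:ydom} give
\begin{align*}
\int_t^TF(q,\varphi)&\le\int_t^TF_\theta+\int_t^{T-\tau}G-\int_t^Ty-\int_{T-\tau}^TB_\theta-\tau Av\\
&\le\int_{T-\tau}^T(R_\theta-B_\theta)-\tau Av\le m-\tau Av\le0 .
\end{align*}
So $(q,\varphi)$ is feasible.

Finally, all controls and phase-fields involved are bounded by $C$ in $Q$ and $L^2(\Omega)$, uniformly in time. On $[0,T-\tau]$ we have $\|q-q_\theta\|_Q+\|\varphi-\varphi_\theta\|_2\le C\|y\|_1$. Hence
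\[
\J(q,\varphi)\le\J(q_\theta,\varphi_\theta)+C\int_0^{T-\tau}\|y\|_1\dt+C\tau,
\]
and \eqref{eq:goal} follows from \eqref{eq:ybounds} and $\tau=o(\theta)$.
\end{proof}

\subsection{KKT system}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $(\bq,\bar{\bs u},\bar{\bs l})$ satisfy (M1) or (M2). Then there exist
\[
p\in L^\infty(\IO)\cap L^2(I,H^1(\Omega)),\qquad w\in L^2(I,W_D^{1,r}),\qquad\pi\in W^{1,1}(I,H^1(\Omega)^*),
\]
with $p$ nonnegative and nondecreasing in time, such that a.e.\ in $I$
\begin{align}
&\langle L_{\gk(\bphi)}w,v\rangle+2\bigl(\bphi p,[e(\bu),e(v)]\bigr)=0\quad\text{for all }v\in V_u,\tag{K1}\label{K1}\\
&\alpha(\bq-q_r)=w|_{\Gamma_N},\tag{K2}\label{K2}\\
&\dot\pi=\bphi-\varphi_d+Ap+\bigl[e(\bu),\,p\,e(\bu)+2\bphi\,e(w)\bigr],\qquad\pi(T)=0,\qquad\pi\ge0,\tag{K3}\label{K3}
\end{align}
and the complementarity conditions
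\begin{equation}
\int_I\langle\pi,\dot\bphi\rangle\dt=0,\qquad\int_I\langle\partial_t\bar l_2,p\rangle\dt=0\tag{K4}\label{K4}
\end{equation}
hold.
\end{theorem}

\begin{proof}
\emph{Step 1: a family of triples.} Let $z\in\mathcal D$ with $z\le\varphi_0$; for instance, $z$ may be a constant. For $0<\delta<T$ put $\chi_\delta(t)=(1-t/\delta)^+$ and
\[
\varphi_\delta=\chi_\delta\varphi_0+(1-\chi_\delta)z-(\mathcal H\chi_\delta)\,\widehat{\varphi_0} .
\]
This function lies in $\mathcal A$ and is constant on $[\delta,T]$. By (A3) and \eqref{eq:hardy}, $A\varphi_\delta\preceq(1-\chi_\delta)Az$. Hence
\begin{equation}\label{eq:triple}
\bigl(0,\ \varphi_\delta-\bphi,\ (1-\chi_\delta)Az-c_0+\bar B+B'(0,\varphi_\delta-\bphi)\bigr)\in\mathcal T .
\end{equation}
In particular, $\mathcal T\neq\emptyset$.

\emph{Step 2: separation.} In $L^1(\IO)\times\R$ consider the convex set $\{(R,\J'(k,\psi)):(k,\psi,R)\in\mathcal T\}$. By Proposition~\ref{prop:calm} it is disjoint from the open convex cone $\{(R,\beta):\beta<-C_*\|R\|_{L^1}\}$. So there is a continuous linear functional that is negative on the cone and nonnegative on the set. The cone contains $(0,-1)$, so we may normalize the coefficient of $\beta$ to $1$. We obtain $p\in L^\infty(\IO)$ with
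\begin{equation}\label{eq:sep}
\J'(k,\psi)+\int_I(R,p)\dt\ge0\qquad\text{for all }(k,\psi,R)\in\mathcal T .
\end{equation}
The same inequality holds if $k$ and $R$ obey the bounds in the definition of $\mathcal T$, and
\begin{equation}\label{eq:rec}
\psi(0)=0,\quad\dot\psi\le0,\quad\psi\text{ is constant near }T,\quad A\psi+B'(k,\psi)\preceq R .
\end{equation}
Indeed, arbitrarily large multiples of such a triple can be added to an element of $\mathcal T$.

\emph{Step 3: monotonicity and the control equation.} In \eqref{eq:rec} take $k=0$, $\psi=0$ and
\[
R=1_{(t_1,t_1+\delta)}f\qquad\text{or}\qquad R=(1_{(t_2,t_2+\delta)}-1_{(t_1,t_1+\delta)})f,
\]
where $t_1<t_2$ and $0\le f\in L^2(\Omega)$. Letting $\delta\to0$ at Lebesgue points of $p$ shows $p\in\mathcal C$.

Define $w$ by \eqref{K1} and put $h=[e(\bu),p\,e(\bu)+2\bphi\,e(w)]$. By Lemma~\ref{lem:S}, $w\in L^2(I,W_D^{1,r})$ and $h\in L^1(I,L^s(\Omega))$. We have $B'(k,\psi)=\psi[e(\bu)]^2+2\bphi[e(\bu),e(u')]$, where
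\[
\langle L_{\gk(\bphi)}u',v\rangle=(k,v)_{\Gamma_N}-2\bigl(\bphi\psi,[e(\bu),e(v)]\bigr)\quad\text{for all }v\in V_u .
\]
Testing this equation with $w$ and \eqref{K1} with $u'$ gives
\begin{equation}\label{eq:adj}
(B'(k,\psi),p)=(h,\psi)-(w,k)_{\Gamma_N}.
\end{equation}
The triples $\pm(k,0,B'(k,0))$ satisfy \eqref{eq:rec}, and \eqref{K2} follows.

\emph{Step 4: regularity of $p$ and the adjoint equation.} Put $b=\bphi-\varphi_d+h$. Let $0\le\zeta\in\mathcal D$ and $t\in[0,T)$. In \eqref{eq:rec} take $k=0$, $\psi=-\chi\zeta$ and $R=A\psi+B'(0,\psi)$, where $\chi$ runs through nondecreasing Lipschitz ramps with $\chi(0)=0$ that converge to $1_{(t,T]}$. By \eqref{eq:adj},
\begin{equation}\label{eq:sub}
\int_t^T\bigl((A\zeta,p)+(b,\zeta)\bigr)\le0 .
\end{equation}
The resolvents $P_n=n(n+A)^{-1}$ map $L^2(\Omega)$ into $\mathcal D$, preserve nonnegativity, and are contractions in $L^\infty(\Omega)$. With the notation of \eqref{eq:steps}, apply \eqref{eq:sub} with $t=t_i$ and $\zeta=P_np_i$, sum over $i$, and let $N\to\infty$. Since $AP_n$ is bounded on $L^2(\Omega)$, we get
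\[
\int_I(AP_np,p)\dt\le\|b\|_{L^1(\IO)}\|p\|_{L^\infty(\IO)} .
\]
By the spectral theorem, $(AP_nf,f)$ increases to $\langle Af,f\rangle$ if $f\in H^1(\Omega)$, and to $\infty$ otherwise. Hence $p\in L^2(I,H^1(\Omega))$.

Now define $\pi(t)=-\int_t^T(Ap+b)$. We have $P_n\zeta\to\zeta$ in $H^1(\Omega)$ for every $\zeta\in H^1(\Omega)$. So \eqref{eq:sub} implies $\pi\ge0$, which proves \eqref{K3}.

\emph{Step 5: complementarity.} Insert \eqref{eq:triple} into \eqref{eq:sep} and let $\delta\to0$. Since $\varphi_\delta(t)\to z$ boundedly in $\Vphi$ for $t>0$, \eqref{eq:adj} yields
\[
0\le\int_I\bigl((b,z-\bphi)+(Az-c_0+\bar B,p)\bigr)\dt=\int_I\langle\dot\pi,z-\bphi\rangle\dt+\int_I\langle\bar F,p\rangle\dt .
\]
The space $L^2(\Omega)$ is dense in $W^{1,r_0'}(\Omega)^*$. By \eqref{eq:iso} there are therefore $z_n\in\mathcal D$ with $z_n\to\varphi_0$ in $W^{1,r_0}(\Omega)$. After subtracting the constants $\|z_n-\varphi_0\|_\infty\to0$, we may assume $z_n\le\varphi_0$. Passing to the limit and integrating by parts, we obtain
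\[
0\le\int_I\langle\pi,\dot\bphi\rangle\dt+\int_I\langle\bar F,p\rangle\dt .
\]
The first term is nonpositive because $\pi\ge0\ge\dot\bphi$. The second is nonpositive by Lemma~\ref{lem:pair}(i). Both therefore vanish. As $\partial_t\bar l_2=\bar F$, this is \eqref{K4}.
\end{proof}

\begin{Remark}\label{rem:compare}
The KKT system sought in \cite{KLSW} is $\J'=\bs\pi\mathcal G'$, $\bs\pi\mathcal G=0$, $\bs\pi=(\pi_1,\dots,\pi_4)\in\mathcal K^*$. Write $\pi_2=-(w,p)\in Y$. Stationarity with respect to $u$, $q$ and $\varphi$ gives \eqref{K1}--\eqref{K3} with $\pi_3=\pi$ and $\pi_1=-\pi(0)$. Stationarity with respect to $l_1$ and $l_2$ gives $p(0)=0$ and $\dot p=\pi_4\ge0$. The condition $\bs\pi\mathcal G=0$ becomes \eqref{K4}. Theorem~\ref{thm:main} thus gives the same system with less regularity of $p$. If $p$ is extended by zero to $t<0$, then $\pi_4=\partial_tp$ is a finite nonnegative measure.
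\end{Remark}

\begin{corollary}
Let Assumption~\ref{ass} hold and $\varphi_0\ge0$. Then every physically valid local minimizer of Problem~\ref{prob} satisfies \eqref{K1}--\eqref{K4}. Its control has a representative with one-sided limits in $Q$ at all times, and $\|\bq(t)\|_Q\le\|q_r(t)\|_Q$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:pair}(ii) gives (M2). Define self-adjoint operators $M(t)\ge0$ on $Q$ by $(M(t)k,k)_{\Gamma_N}=(B(k,\bphi(t)),p(t))$. By \eqref{eq:adj} and \eqref{K2}, $\bq=\alpha(\alpha+2M)^{-1}q_r$. A bounded monotone representative of $p$ has one-sided limits in $L^{s'}(\Omega)$. By Lemma~\ref{lem:S}, $M$ then has one-sided limits in the operator norm.
\end{proof}

\section{Sharpness of the optimality conditions}\label{sec:sharp}

We show that the measure in Remark~\ref{rem:compare} is unavoidable and that Assumption~\ref{ass} cannot be dropped. In both examples the minimizer is global, unique and physically valid.

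\subsection{A multiplier with an atom}

Let $\Omega=(0,1)^2$, $\Gamma_D=\{0\}\times[0,1]$ and $\Gamma_N=\partial\Omega\setminus\Gamma_D$. Let $\bphi\colon I\to(0,1)$ be nonincreasing, Lipschitz and constant in space, and put $\varphi_0=\bphi(0)$. Set $\bu=\xi(t)(x_1,0)$ and $\bar e=e(\bu)$, where $\xi(t)>0$ is determined by $\bphi[\bar e]^2=c_0(1-\bphi)$. With $\bq=\gk(\bphi)(\C\bar e)\nu$ we have $\bar F=0$. This point is feasible and physically valid. For $\beta>0$ define
\[
\gamma=\frac{\gk'(\bphi)}{\gk(\bphi)},\qquad\Lambda=c_0+(1-2\bphi\gamma)[\bar e]^2,\qquad
\varphi_d=\bphi+\beta\Lambda,\qquad q_r=\bq+\frac{\beta\gamma}{\alpha}\,\bu|_{\Gamma_N}.
\]
If $\bphi$ is constant, these data are independent of time, as in \cite{KLSW}.

\begin{proposition}\label{prop:atom}
For small $\beta$ and every choice of $\Vphi$, the pair $(\bq,\bphi)$ is the unique global minimizer. Every $p\in\mathcal C$ for which \eqref{K1} and \eqref{K2} hold satisfies $p(0+)\ne0$. In particular, there is no multiplier $\bs\pi\in\mathcal K^*$.
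\end{proposition}

\begin{proof}
Let $(q,\varphi)=(\bq+k,\bphi+\psi)$ be feasible. At a fixed time put
\[
d=e(u)-\bar e,\quad g=\gk(\varphi),\quad\bar g=\gk(\bphi),\quad\Theta=\|k\|_Q^2+\|\psi\|_2^2 .
\]
All constants below are independent of $t$, $k$, $\psi$ and $\beta$. We have
\[
(g\,\C d,e(v))=(k,v)_{\Gamma_N}-((g-\bar g)\C\bar e,e(v))\quad\text{for }v\in V_u,\qquad|g-\bar g|\le C|\psi|\sqrt g .
\]
The choice $v=u-\bu$ gives $\int_\Omega g|d|^2\le C\Theta$. The choice $v=\bu$ then gives
\[
\bar g\,(\C d,\bar e)=(k,\bu)_{\Gamma_N}-2\bphi[\bar e]^2\int_\Omega\psi+O(\Theta).
\]
Since $|\varphi|\le Cg$, expanding $\varphi[\bar e+d]^2$ yields
\[
\langle F(q,\varphi),1\rangle=(c_0+[\bar e]^2)\int_\Omega\psi+2\bphi\int_\Omega[\bar e,d]+O(\Theta)
=\Lambda\int_\Omega\psi+\gamma(k,\bu)_{\Gamma_N}+O(\Theta).
\]
By feasibility, the time integral of the left-hand side is nonpositive. Therefore
\begin{align*}
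\J(q,\varphi)-\J(\bq,\bphi)
&=\int_I\Bigl(\tfrac12\|\psi\|_2^2+\tfrac\alpha2\|k\|_Q^2-\beta\Lambda\int_\Omega\psi-\beta\gamma(k,\bu)_{\Gamma_N}\Bigr)\dt\\
&\ge\bigl(\tfrac12\min\{1,\alpha\}-C\beta\bigr)\int_I\Theta\dt .
\end{align*}
This proves the first claim. Equation \eqref{K1} gives $\|w(t)\|_{V_u}\le C\|p(t)\|_2$, whereas \eqref{K2} gives $w=-\beta\gamma\bu$ on $\Gamma_N$. So $\|p(t)\|_2$ is bounded away from zero. The last claim follows from Remark~\ref{rem:compare}.
\end{proof}

With the space of Lemma~\ref{lem:cases}(ii), Theorem~\ref{thm:main} applies to this example, and $\pi_4$ has an atom at $t=0$.

\subsection{A Lipschitz domain without multipliers}

On a rough boundary, the inequality $\partial_\nu v\ge0$ can force hidden inequalities on a function $v\in H^2(\Omega)$. The next lemma produces one.

\begin{lemma}\label{lem:rough}
There are a Lipschitz domain $\Omega=\{0<x_1<1,\ 0<x_2<\gamma(x_1)\}$ and a bounded, positive, nonconstant harmonic function $P$ on $\Omega$ such that
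\[
(P,\Delta v)\ge0\qquad\text{for all }v\in H^2(\Omega)\text{ with }\partial_\nu v\ge0\text{ a.e.\ on }\partial\Omega .
\]
\end{lemma}

\begin{proof}
Let
\[
U=\bigcup_{n\ge1}\ \bigcup_{j=0}^{2^n-1}\Bigl(j2^{-n},\bigl(j+\tfrac1{2n^2}\bigr)2^{-n}\Bigr),\qquad
E=(0,1)\setminus U,\qquad\gamma(x)=4+\int_0^x(1_E-1_U).
\]
Then $|U|\le\sum_n1/(2n^2)<1$. The domain is star-shaped with respect to a ball centred at $(\frac12,1)$. Let $\Sigma$ be the graph of $\gamma$ over $E$. In complex notation, $\nu=(1+i)/\sqrt2$ over $U$, and $\nu=(-1+i)/\sqrt2$ a.e.\ on $\Sigma$.

Let $v$ be as in the statement. The function $h(x)=(\partial_1v+\partial_2v)^-(x,\gamma(x))$ lies in $H^{1/2}(0,1)$ and vanishes a.e.\ on $U$. For each dyadic interval $J$ of length $2^{-n}$,
\[
\int_Jh^2=\frac1{|J\cap U|}\int_J\int_{J\cap U}|h(x)-h(x')|^2\le2n^22^{-n}\int_J\int_J\frac{|h(x)-h(x')|^2}{|x-x'|^2}.
\]
Summing over $J$ and letting $n\to\infty$ gives $h=0$. Thus, a.e.\ on $\Sigma$, the gradient of $v$ has nonnegative scalar product with both $\nu$ and $-i\nu$.

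We use two classical facts about Lipschitz domains \cite[Chapter VI]{GM}. Bounded harmonic functions have nontangential limits a.e.\ with respect to arc length. The harmonic measure $\omega$ of $\Sigma$ has the limit $1_\Sigma$ a.e.

Choose a holomorphic function $\Psi$ with $\operatorname{Im}\Psi=\frac\pi2\omega$. Put $\Xi=1/(1+\exp\Psi)$ and $P=\operatorname{Re}\Xi$. Then $\Xi$ is nonconstant, $|\Xi|<1$, and $-\frac\pi2\omega\le\arg\Xi\le0$. So $P$ is positive and nonconstant. The boundary values of $\Xi$ lie in the closed fourth quadrant on $\Sigma$ and in $[0,1]$ elsewhere. Hence $(\Xi\nu)\cdot\nabla v\ge0$ a.e.\ on $\partial\Omega$.

Finally, $(\partial_1+i\partial_2)\bigl(\Xi(\partial_1v-i\partial_2v)\bigr)=\Xi\Delta v$. Apply the divergence theorem first with dilates of $\Xi$ about $(\frac12,1)$, and pass to the limit by dominated convergence. The real part of the result is $(P,\Delta v)=\int_{\partial\Omega}(\Xi\nu)\cdot\nabla v\ge0$.
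\end{proof}

\begin{proposition}\label{prop:rough}
Let $\Omega$ be as in Lemma~\ref{lem:rough}, with $\Gamma_D$ its bottom edge and $\Gamma_N$ the rest of the boundary. Let $\Vphi=H^2(\Omega)$, $\varphi_0=1$ and $q_r=0$. There is a time-independent $\varphi_d\in C^\infty(\Ombar)$ such that $(\bq,\bphi)=(0,1)$ is the unique global minimizer, but \eqref{K3} has no solution with $0\le p\in L^2(I,H^1(\Omega))$.
\end{proposition}

\begin{proof}
The continuous function $\Pi=c_0A^{-1}P$ satisfies $\int_\Omega\Pi=\int_\Omega P$. It differs from $P$, since $AP=c_0P$ would make $P$ constant. Hence there are $x_0\in\Omega$ and $\zeta\in C_c^\infty(\Omega)$ with $0\le\zeta\le P$ and $\zeta(x_0)>\Pi(x_0)$. Let $A_0=-G_c\varepsilon\Delta+c_0$ denote the differential expression, and put $f=c_0P-A_0\zeta$. Then $A^{-1}f=\Pi-\zeta$ is negative at $x_0$.

Let $(q,\varphi)$ be feasible, and set $v=\int_I(1-\varphi)\dt\in H^2(\Omega)$ and $b=\int_IB(q,\varphi)\dt$. The energy estimate and $|\varphi|\le C\gk(\varphi)$ give $\|b\|_1\le C\|q\|_W^2$, with $C$ independent of $(q,\varphi)$. The functional $l_2(0)=Av-b$ is nonnegative. Its interior and boundary parts are mutually singular measures, so $A_0v\ge b$ and $\partial_\nu v\ge0$. By Lemma~\ref{lem:rough},
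\[
(f,v)=c_0(P,v)-(\zeta,A_0v)\ge(P-\zeta,A_0v)\ge-C\|q\|_W^2 .
\]

To obtain smooth data, choose $f_1\in L^2(\Omega)$ with $f+f_1\in C^\infty(\Ombar)$ and $\delta:=\|A^{-1}f_1\|_\infty<\frac12|(A^{-1}f)(x_0)|$. Since $l_2(0)\ge0$,
\[
|(f_1,v)|=|\langle l_2(0)+b,A^{-1}f_1\rangle|\le\delta\Bigl(c_0\int_\Omega v+2\|b\|_1\Bigr).
\]
The smooth function $\tilde f=f+f_1+c_0\delta$ thus satisfies $(\tilde f,v)\ge-C\|q\|_W^2$ and $(A^{-1}\tilde f)(x_0)<0$. For $\varphi_d=1+\beta\tilde f$ we get
\[
\J(q,\varphi)-\J(0,1)=\tfrac12\|1-\varphi\|_{L^2(\IO)}^2+\tfrac\alpha2\|q\|_W^2+\beta(\tilde f,v).
\]
Hence $(0,1)$ is the unique global minimizer for small $\beta>0$.

Suppose that \eqref{K3} holds with $p\ge0$. As $\bu=0$, the inequality $\pi(0)\ge0$ reads $A\int_Ip\dt\le T\beta\tilde f$. This gives $0\le\int_Ip\dt\le T\beta A^{-1}\tilde f$, which is false near $x_0$.
\end{proof}

\section{Conclusions}\label{sec:concl}

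The upper level NLP of \cite{KLSW} has no regular points. Its global minimizers and its nonnegative local minimizers nevertheless satisfy a KKT system in normal form once the phase-field space matches the elliptic regularity of the domain. Such a space exists on every admissible domain. The adjoint phase-field is bounded and monotone in time, it can jump, and the condition on the space cannot be omitted.

Three questions are not settled here. We do not know whether the sign condition in (M2) can be removed for minimizers that are local only in the norm of $\mathcal Y$. We do not prove existence of minimizers for general data. Finally, the problem in which lower level complementarity is imposed as a constraint is covered only at those minimizers that also solve the NLP locally.

\end{document}
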